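# A short proof that the partial inverse minimum cut problem with $L_1$-norm is strongly NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the partial inverse minimum cut problem, the capacities of a digraph have to be changed as little as possible so that some minimum $(s-t)$-cut contains a given set of arcs. Gassner proved that this problem is strongly NP-hard for the unweighted $L_1$-norm. We give a short proof of her theorem by a reduction from vertex cover. The proof applies to acyclic digraphs with capacities in $\{0,1,2,3,4\}$. With one more vertex and polynomially bounded capacities, it also applies when a single arc is prescribed.

## 1 Introduction

A combinatorial optimization problem asks for a cheapest member of a family of feasible subsets of a ground set. Its inverse problem starts from a feasible solution and asks for the smallest change of the costs that makes this solution optimal. In the partial inverse problem only some elements are prescribed, and the new costs must admit an optimal solution containing them. Heuberger [5] surveys both kinds of problems.

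This note concerns the partial inverse minimum cut problem with unweighted $L_1$-norm, whose strong NP-hardness is due to Gassner [3]. We give a simpler proof of that result. One direction of the reduction compares a minimum cut with two kinds of competing cuts, and the other exhibits a flow. Apart from the NP-completeness of vertex cover, we use only the elementary fact that the value of a flow is at most the capacity of any cut.

## 2 Minimum cuts and their (partial) inverse problems

Consider a digraph $G=(V,E)$ with source $s$, sink $t$ and capacities $c\colon E\to\mathbb{R}_+$. We identify an $(s-t)$-cut, or cut for short, with its source side, a set $X\subseteq V$ with $s\in X$ and $t\notin X$. Its *cut-arcs* are the arcs leaving $X$, and its capacity is the sum of their capacities. The cut *covers* $J\subseteq E$ if every arc of $J$ is a cut-arc. For $A\subseteq E$ we write $c(A)=\sum_{a\in A}c(a)$.

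If the whole cut is prescribed, the inverse problem with $L_1$-norm is solvable in polynomial time (Zhang and Cai [10], Ahuja and Orlin [1]). For a partially prescribed cut, Lai and Orlin [6] proved strong NP-hardness under the weighted $L_\infty$-norm, and Orlin [8] did so under the weighted $L_1$-norm. We rely on [3] for the content of these two unpublished reports. Yang [9] stated NP-hardness for the unweighted $L_1$-norm with bounds on the new capacities. Gassner [3] gave a counter-example to Yang's argument and proved strong NP-hardness for the unweighted $L_1$-norm without bounds. Recent accounts of partial inverse problems are given by Ley and Merkert [7] and by Grüne et al. [4].

Gassner's proof is the only earlier proof of this theorem known to us. It starts from the balanced minimum cut problem. It first normalizes the new capacities by a result of [1] and analyses them with the max-flow min-cut theorem. A bottleneck arc and a counting argument then force the cut to be balanced.

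We take two devices from her vertex gadget. The first is a dead-end vertex, held on the sink side by a prescribed arc of capacity zero. The second is a vertex held on the source side whose outgoing arc must lose its capacity when its predecessor lies on the sink side. Our change is to give the latter vertex *two* predecessors, the endpoints of an edge, as in the usual incidence network of a graph. It then tests whether that edge is covered, so neither the bottleneck nor the balancing argument is needed. The direct comparison of cuts makes the normalization and the max-flow min-cut theorem unnecessary as well.

## 3 Hardness for the unweighted $L_1$-norm

As in [3], the problem is called PIMC$_1$, and an instance consists of $G,s,t,c$ and a set $J\subseteq E$. Capacities $\tilde c\colon E\to\mathbb{R}_+$ are *feasible* if some minimum cut with respect to $\tilde c$ covers $J$. We seek feasible capacities that minimize
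$$\|c-\tilde c\|_1=\sum_{a\in E}|c(a)-\tilde c(a)|.$$

**Theorem 3.1.** *PIMC$_1$ is strongly NP-hard, even for acyclic digraphs with capacities in $\{0,1,2,3,4\}$.*

*Proof.* **The construction:** Let $H=(U,F)$ be an undirected graph with $m$ edges and degrees $d(v)$, and let $K\le |U|$ be a positive integer. It is NP-complete to decide whether $H$ has a vertex cover of size at most $K$, even if all degrees are at most 3 (Garey, Johnson and Stockmeyer [2]).

The digraph $G$ has vertex set $V=\{s,t,z\}\cup U\cup F$ and the following arcs and capacities:
$$
\begin{aligned}
c(s,v)&=d(v), & c(v,z)&=d(v)+1 && \text{for } v\in U,\\
c(v,e)&=1, & c(e,t)&=1 && \text{for } e\in F \text{ and } v\in e,\\
c(s,z)&=0.
\end{aligned}
$$
It is acyclic and its capacities are at most 4 (see Figure 1). We prescribe
$$J=\{(s,z)\}\cup\{(e,t)\mid e\in F\}.$$

```
          d(v)            1           1
    s ───────────► v ──────────► e ══════► t
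    ║              │
    ║              │ d(v)+1
    ║      0       ▼
    ╚════════════► z
```

*Figure 1: The arcs for an edge $e$ and an endpoint $v$ of $e$. Double arcs belong to $J$.*

The cuts covering $J$ are exactly the sets $X_S=\{s\}\cup S\cup F$ with $S\subseteq U$. The cut-arcs of $X_S$ are the $m$ arcs $(e,t)$ together with the arcs of
$$D_S=\{(s,z)\}\cup\{(v,z)\mid v\in S\}\cup\{(s,v)\mid v\in U\setminus S\}.$$
Since the degrees sum to $2m$,
$$c(D_S)=2m+|S|. \tag{1}$$

We claim that $H$ has a vertex cover of size at most $K$ if and only if there is a feasible $\tilde c$ with $\|c-\tilde c\|_1\le 2m+K$.

**The IF-direction:** Take such a $\tilde c$, and let $X_S$ be a minimum cut with respect to it. Let $F_0$ be the set of edges of $H$ with no endpoint in $S$.

- The cut $V\setminus\{t\}$ has only the arcs $(e,t)$ as cut-arcs. Its capacity is at least that of $X_S$, so $\tilde c(D_S)\le 0$.
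- For $e\in F_0$, both arcs entering $e$ start outside $X_S$. Hence the cut $X_S\setminus\{e\}$ has the same cut-arcs as $X_S$ except for $(e,t)$, so $\tilde c(e,t)\le 0$.

Together with (1), this gives
$$2m+K\;\ge\;\|c-\tilde c\|_1\;\ge\; c(D_S)-\tilde c(D_S)+\sum_{e\in F_0}\bigl(1-\tilde c(e,t)\bigr)\;\ge\;2m+|S|+|F_0|.$$
Adding one endpoint of each edge of $F_0$ to $S$ therefore yields a vertex cover of size at most $K$.

**The ONLY IF-direction:** Let $S$ be a vertex cover with $|S|\le K$. Put $\tilde c=0$ on $D_S$ and $\tilde c=c$ elsewhere. By (1) we have $\|c-\tilde c\|_1\le 2m+K$, and $X_S$ now has capacity $m$.

For each $e\in F$, choose an endpoint $v\in S$ and send one unit of flow along the path $(s,v,e,t)$. These paths avoid $D_S$. An arc $(s,v)$ carries at most $d(v)$ units, and every other arc carries at most one. So this flow of value $m$ respects $\tilde c$, and no cut has capacity below $m$. Thus $X_S$ is a minimum cut, and $\tilde c$ is feasible. □

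The IF-direction does not use $\tilde c\ge0$, and the ONLY IF-direction produces capacities with $0\le\tilde c\le c$. The theorem therefore also holds if negative new capacities are allowed, or if the bounds $0\le\tilde c\le c$ are imposed. It holds as well when the partial cut is given by vertex sets, since covering $J$ amounts to placing $F$ on the source side and $z$ on the sink side.

One additional vertex reduces the prescribed set to a single arc. Here we do use $\tilde c\ge 0$, and the capacities are no longer bounded by a constant.

**Corollary 3.2.** *PIMC$_1$ (with nonnegative new capacities) is strongly NP-hard even for acyclic digraphs and $|J|=1$.*

*Proof.* Obtain $G'$ from $G$ by adding a vertex $r$, an arc $(r,z)$ of capacity $0$, and an arc $(r,e)$ of capacity $2m+K+1$ for each $e\in F$. Prescribe only $(r,z)$. The digraph $G'$ is acyclic, and its capacities are polynomially bounded. We show that the claim in the proof of Theorem 3.1 holds for this instance too.

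Given a vertex cover $S$ with $|S|\le K$, take $\tilde c$ as above and leave the new arcs unchanged. The cut $X_S\cup\{r\}$ covers $\{(r,z)\}$ and has capacity $m$. The same flow shows that it is a minimum cut.

Conversely, let $\|c-\tilde c\|_1\le 2m+K$, and let $X$ be a minimum cut of $G'$ with respect to $\tilde c$ such that $r\in X$ and $z\notin X$. No arc enters $r$, so removing $r$ from $X$ creates no new cut-arc. Hence $X\setminus\{r\}$ is also a minimum cut, and all cut-arcs of $X$ leaving $r$ have new capacity $0$. Lowering an arc $(r,e)$ to $0$ would cost more than $2m+K$, so $F\subseteq X$. Thus $X\setminus\{r\}$ is a cut of $G$ that covers the original set $J$. It is a minimum cut of $G$, because every cut of $G$ is a cut of $G'$ with the same capacity. The IF-direction, applied to the restriction of $\tilde c$ to $G$, now gives a vertex cover of size at most $K$. □
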